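# Delayed Block Proximal Gradient without a Crosstalk Bound: The Critical Learning Rate Has Order 1/log t

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the crosstalk assumption can be removed from the convergence theorem of Li, Andersen, Smola and Yu for the parameter server. We consider nonnegative nonconvex losses whose block gradients are $L$-Lipschitz only within their own block, together with a nonnegative convex block separable regularizer. Blocks are visited in essentially cyclic order. Delays are bounded and are permitted by a periodic concurrency graph of spectral radius $\rho>0$.

With learning rate $c/(L\log t)$, the stationarity residual tends to zero whenever $c<4/\rho$. For bipartite graphs this constant is exact: for every $c>4/\rho$ we construct a coercive loss on which the objective and the gradient norm tend to infinity, from an open set of starting points. For other graphs the same happens whenever $c>8/\rho$. In particular, the critical constant for a delay of one iteration is exactly $2$, and no constant learning rate works for the whole class.

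## 1 Introduction

Asynchronous block methods start an update before earlier updates have arrived. Li, Andersen, Smola and Yu [1] analyze such a method for the parameter server. With delay $\tau$ and no coordinate scaling, their condition on the learning rate is

$$\gamma_t\le \frac{1}{L_{\rm var}+\tau L_{\rm cov}+\epsilon}. \tag{1}$$

The two constants play different roles:

- $L_{\rm var}$ bounds the change of a block gradient when that block moves. This is all that a sequential method needs in order to decrease the objective.
- $L_{\rm cov}$, the *crosstalk*, bounds the change when another block moves. For convex losses it can be taken equal to $L_{\rm var}$. For nonconvex losses it may be infinite, even when the loss is nonnegative.

We ask what replaces (1) when crosstalk is not assumed to be bounded.

**Problem.** We minimize

$$F(w)=f(w)+h(w),\qquad f=\sum_{r=1}^m f_r,\qquad w\in\mathbb R^p, \tag{2}$$

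where worker $r$ holds the loss $f_r\ge0$ and the regularizer $h\ge 0$ is convex and block separable. For periodic consistency models with bounded delay we prove two results:

- A learning rate below an explicit multiple of $1/(L_{\rm var}\log t)$ guarantees stationarity, provided that it is nonincreasing and not summable and that the block order is essentially cyclic. In effect, $L_{\rm cov}$ in (1) can be replaced by $(\frac12+\epsilon)L_{\rm var}\log t$. The iterates need not be bounded.
- A slowly varying learning rate above a second explicit multiple can make the method climb a coercive loss forever. The loss and its dimension depend on the schedule and the consistency model.

The two multiples agree when the concurrency graph is bipartite, and they always differ by at most a factor of two.

**Outline:** Section 2 reviews earlier work. Section 3 describes consistency models by graphs. Section 4 states the convergence theorem, and Section 5 the lower bound and the critical constants. Section 6 concludes. The main proofs are in Appendices A and B.

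## 2 Background

**Related Work.** Analyses of asynchronous block gradient methods, from [2] to [3, 4, 5, 6], assume a Lipschitz bound across blocks. Apart from [1], the closest result is due to Sun, Hannah and Yin [3]. For a nonconvex function with a globally $L_{\rm glob}$-Lipschitz gradient and an essentially cyclic order, they allow any constant learning rate below $2/((2\tau+1)L_{\rm glob})$. They obtain a best squared gradient norm of $o(1/t)$. The sequential analysis in [7] also assumes a bound across blocks. On the negative side, Cheung, Cole and Tao [8] bound the possible parallelism of stochastic coordinate descent on convex problems, again in terms of a Lipschitz constant across coordinates.

These guarantees do not cover unbounded crosstalk. We know of no earlier threshold for the learning rate in this setting. Our potential function adds weighted recent steps to the objective, as in [3], with weights taken from the Schur test.

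**Mixed Derivatives.** It is classical that bounded pure second derivatives do not bound the mixed derivative [9, 10], and that the loss in the modulus of continuity is logarithmic (see [11]). The standard examples behave like $xy\log(x^2+y^2)$. We claim no novelty for these facts. An exact threshold needs the exact coefficient of the logarithm in both directions, so we prove the versions that we use.

## 3 Consistency Models as Concurrency Graphs

Number the iterations in the order in which the servers apply them. The task dependencies of [1] determine which earlier updates an iteration may miss. We record this in an undirected loopless *concurrency graph* $\mathcal G$ on $\mathbb Z$. For $s<t$, an edge $s\sim t$ means that iteration $t$ may miss update $s$.

Throughout, $\mathcal G$ has at least one edge, all edges satisfy $|s-t|\le D$, and $\mathcal G$ is invariant under a shift by some period $q$. For example, bounded delay $\tau$ joins all pairs with $0<|s-t|\le\tau$.

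### 3.1 Spectral Radius

Let $\rho=\rho(\mathcal G)$ be the largest eigenvalue of the symmetric $q\times q$ matrix

$$A_{ij}=\#\{s: s\sim i,\ s\equiv j \bmod q\}.$$

Adding the Perron vectors of its irreducible components gives a positive periodic sequence $\pi$ with

$$\sum_{s\sim t}\pi_s\le\rho\,\pi_t\quad\text{for all }t. \tag{3}$$

Both $\pi$ and a top eigenvector lift to multiples of the period. Hence $\rho$ does not depend on the choice of $q$.

### 3.2 Cuts

For a periodic coloring $\chi:\mathbb Z\to\{0,1\}$, let $\mathcal G_\chi$ consist of the edges whose ends have different colors. Define $\rho_{\rm cut}=\sup_\chi\rho(\mathcal G_\chi)$. Then

$$\rho/2\le\rho_{\rm cut}\le\rho,\qquad\text{and }\rho_{\rm cut}=\rho\text{ if }\mathcal G\text{ is bipartite.} \tag{4}$$

The upper bound holds because deleting edges cannot increase $\rho$. For the lower bound, fix a multiple $q'>D$ of $q$ and take a uniformly random coloring of period $q'$. Each edge survives with probability $1/2$, so the expected Rayleigh quotient of a top eigenvector is $\rho/2$.

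If $\mathcal G$ is bipartite, take a proper coloring. Two of the windows $[jq',jq'+D)$ carry the same colors. Repeating the segment between their left ends gives a periodic proper coloring.

## 4 Delayed Block Proximal Gradient without Crosstalk Bounds

**Algorithm.** Partition the coordinates into $k$ blocks and start at $w^{(0)}\in\operatorname{dom}h$. Write $\Delta^{(t)}=w^{(t+1)}-w^{(t)}$, with $\Delta^{(t)}=0$ for $t<0$. At iteration $t$, worker $r$ holds the *view*

$$\hat w_r^{(t)}=w^{(t)}-\sum_{s\in J_{t,r}}\Delta^{(s)}+\sigma_r^{(t)},\qquad J_{t,r}\subseteq\{s<t:s\sim t\},\quad\|\sigma_r^{(t)}\|\le\delta_t .$$

The term $\sigma_r^{(t)}$ models the significantly-modified filter of [1]. The servers change only the chosen block $b=b_t$:

$$g^{(t)}=\sum_r\nabla_bf_r(\hat w_r^{(t)}),\qquad w_b^{(t+1)}=\operatorname{prox}_{\gamma_th_b}\big(w_b^{(t)}-\gamma_tg^{(t)}\big). \tag{5}$$

For bounded delay this covers Algorithm 2 of [1] with identity scaling and without the random skip filter.

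**Convergence Analysis.** We keep condition (4a) of [1], drop their crosstalk condition (4b), and require nonnegativity. Any finite lower bounds would do, after adding constants.

**Assumption 1 (Smoothness within Blocks)** *Each $f_r:\mathbb R^p\to[0,\infty)$ is continuously differentiable. There are constants $L_r>0$ such that, for every block $b$,*

$$\|\nabla_bf_r(w)-\nabla_bf_r(w')\|\le L_r\|w-w'\|\quad\textit{whenever $w,w'$ differ only in }b.$$

*Moreover $h=\sum_bh_b\ge0$, with each $h_b$ closed, proper and convex. Write $L=L_{\rm var}=\sum_rL_r$.*

We measure stationarity by the residual

$$G(w)=L\big(w-\operatorname{prox}_{h/L}(w-\nabla f(w)/L)\big).$$

It is continuous, vanishes exactly at stationary points, and equals $\nabla f$ when $h=0$. Logarithms are natural.

**Theorem 2** *Let Assumption 1 hold. Suppose that every block is chosen at least once in any $P$ consecutive iterations, and that $\sum_t\delta_t^2\log^2(t+2)<\infty$. Let $\gamma_t>0$ be nonincreasing, with $\sum_t\gamma_t=\infty$ and*

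$$\limsup_{t\to\infty}\ \gamma_tL\log t<4/\rho. \tag{6}$$

*Then $F(w^{(t)})$ converges, $\sum_t\gamma_t\|G(w^{(t)})\|^2<\infty$, and $G(w^{(t)})\to0$. In particular, every limit point is stationary.*

Appendix A contains the proof. The filter condition includes the $O(1/t)$ thresholds of [1].

The coefficient in (6) arises as follows. Nonnegativity bounds the effective crosstalk at the length scale $\sqrt{f/L}$. Below that scale, crosstalk grows by at most $L$ for each factor $e$ in scale. Steps somewhat shorter than $\sqrt{f/(Lt)}$ do only summable harm, so the crosstalk that matters is about $\frac L2\log t$.

## 5 Lower Bound and Critical Constants

**Theorem 3** *Let $L>0$. Let $\gamma_t>0$ be nonincreasing, with $1/\gamma_{t+1}-1/\gamma_t\to0$ and*

$$\liminf_{t\to\infty}\ \gamma_tL\log t>4/\rho_{\rm cut}. \tag{7}$$

*Then there are a dimension $k$ and a coercive function $f:\mathbb R^k\to[0,\infty)$ with locally Lipschitz gradient such that:*

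1. *Assumption 1 holds with one worker, scalar blocks, $h=0$ and $L_{\rm var}=L$.*
2. *Run (5) in cyclic order with no filter, each iteration missing all the updates that $\mathcal G$ allows. For a nonempty open set of starting points,*

$$f(w^{(t)})\to\infty\qquad\textit{and}\qquad\|\nabla f(w^{(t)})\|\to\infty.$$

Every constant learning rate satisfies these hypotheses.

Appendix B contains the proof. The iterates follow a periodic staircase. Each step is downhill according to its stale view, yet a full pass goes uphill. The growing loss makes room for more crosstalk, and this keeps pace with the decreasing learning rate.

**Corollary 4** *Let $\gamma_t=c/(L\log(t+2))$ with $c>0$. If $c<4/\rho$, every run satisfying the assumptions of Theorem 2 on the objective, block order and filter has $G(w^{(t)})\to0$ and*

$$\min_{s\le t}\|G(w^{(s)})\|^2=o(\log t/t).$$

*If $c>8/\rho$, or if $\mathcal G$ is bipartite and $c>4/\rho$, the divergence of Theorem 3 occurs.*

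**Proof.** For the rate, restrict the convergent series in Theorem 2 to the indices between $t/2$ and $t$. The rest follows from (4) and Theorem 3. ∎

**Examples.** Let $c^*$ be the supremum of those $c$ for which every such run has $G(w^{(t)})\to0$.

| Consistency model | $\rho$ | $c^*$ |
|---|---|---|
| Bounded delay $1$ | $2$ | $2$ |
| Even and odd iterations form two sequential pipelines, each of which may miss the last $\tau$ updates of the other | $2\tau$ | $2/\tau$ |
| Rounds of $\tau+1$ iterations, sequential except that the last may miss the other $\tau$ | $\sqrt\tau$ | $4/\sqrt\tau$ |
| Bounded delay $\tau$ | $2\tau$ | between $2/\tau$ and $4/(\tau+1)$ |

The first three graphs are bipartite. For the last, color the iterations in alternating runs of length $\tau$. This cuts a fraction $d/\tau$ of the edges of length $d$. The cut graph has average degree $\tau+1$, so $\rho_{\rm cut}\ge\tau+1$.

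## 6 Conclusion

For nonnegative losses and regularizers, method (5) needs no crosstalk assumption. The price is a logarithmic decay of the learning rate, and a delay of one iteration already forces this price in the worst case. We found the exact constant for all periodic bipartite concurrency graphs with bounded delay. We have not determined it for other graphs, including bounded delay $\tau\ge2$, where a factor of at most two remains. The behavior at $c=c^*$ is also open.

## A Proof of Convergence

A *block move* is a vector supported on one block. The first three lemmas are stated for $(f,L)$ under Assumption 1. They hold equally for each $(f_r,L_r)$.

**Lemma 5** *For every block move $d$, $\sqrt{f(w+d)}\le\sqrt{f(w)}+\sqrt{L/2}\,\|d\|$.*

**Proof.** Smoothness within the block $b$ of $d$ gives

$$f(w+d)\le f(w)+\langle\nabla f(w),d\rangle+\tfrac L2\|d\|^2. \tag{8}$$

Minimizing the right side over $d$ and using $f\ge0$ yields $\|\nabla_bf(w)\|^2\le2Lf(w)$. Substitute this bound into (8). ∎

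The next lemma bounds crosstalk. The coefficient of its logarithm determines the threshold. Write $\log^+=\max(\log,0)$.

**Lemma 6** *Let $d$ be a block move of length $\ell>0$, and put $r=\sqrt{f(w)/L}$. For every block $b$,*

$$\|\nabla_bf(w+d)-\nabla_bf(w)\|\le L\ell\big(7+\log^+(r/\ell)\big).$$

**Proof.** We may assume that $d$ lies outside $b$. Fix a unit vector $u$ in block $b$, put $a=\ell/2$, and define

$$\phi(x,y)=f\big(w+xu+(y+a)d/\ell\big).$$

We must bound $|\phi_x(0,a)-\phi_x(0,-a)|$. Let

$$H(s)=\phi(s,s)-\phi(-s,s)-\phi(s,-s)+\phi(-s,-s),\qquad K(s)=\frac{H(s)}{4s^2}.$$

If $\psi'$ is $L$-Lipschitz, then

$$\big|s(\psi'(s)+\psi'(-s))-(\psi(s)-\psi(-s))\big|=\Big|\int_{-s}^sx\psi''(x)\,dx\Big|\le Ls^2.$$

Apply this to $\phi$ on the four sides of $[-s,s]^2$, with a plus sign on the top and right sides and a minus sign on the others. The derivative terms add up to $sH'(s)$ and the difference terms to $2H(s)$. Hence $|sH'-2H|\le4Ls^2$, that is,

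$$|K'(s)|\le L/s. \tag{9}$$

Take $s=\max(a,r)$. Each corner of the square is reached from $(0,-a)$ by two block moves of total length at most $3s$. By Lemma 5, the corner values lie between $0$ and $(1+3/\sqrt2)^2Ls^2\le10Ls^2$. Thus $|K(s)|\le5L$, and (9) gives

$$|K(a)|\le L\big(5+\log^+(r/a)\big).$$

Finally, $\phi_x(0,y)$ differs from $(\phi(a,y)-\phi(-a,y))/(2a)$ by at most $La/2$. Therefore

$$|\phi_x(0,a)-\phi_x(0,-a)|\le\ell\big(|K(a)|+L/2\big).$$

The claim follows from $5+\frac12+\log2<7$. ∎

**Lemma 7** *Suppose that $w'$ is reached from $w$ by at most $n$ block moves of total length $\ell$. For every block $b$ and every $\theta\in(0,1]$,*

$$\|\nabla_bf(w')-\nabla_bf(w)\|\le L\ell\big(8+\log(n/\theta)\big)+\theta\sqrt{Lf(w)}.$$

**Proof.** Put $r=\sqrt{f(w)/L}$. By Lemma 5, $\sqrt{f/L}\le r+\ell$ along the path. For a move of length $\ell_j>0$,

$$\ell_j\log^+\frac{r+\ell}{\ell_j}\le\ell_j\log\frac n\theta+\frac\theta n(r+\ell),$$

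because $\log^+z\le z$. Sum Lemma 6 over the moves and use $\theta\ell\le\ell$. ∎

**Proof of Theorem 2.** Write $F_t=F(w^{(t)})$, $x_t=\|\Delta^{(t)}\|$ and $e_t=\|g^{(t)}-\nabla_{b_t}f(w^{(t)})\|$. Set

$$\theta_t=\frac1{\sqrt{t+3}\,\log(t+3)},\qquad\lambda_t=8+\log\frac{D+k+P}{\theta_t}.$$

Then $\sum\theta_t^2<\infty$, and $\lambda_t=(\frac12+o(1))\log t$ is increasing.

*One iteration.* The filter error consists of $k$ block moves of total length at most $\sqrt k\delta_t$. Apply Lemma 7 to each worker and use $\sum_r\sqrt{L_rf_r}\le\sqrt{Lf}\le\sqrt{LF}$. This gives

$$e_t\le L\lambda_t\Big(\sum_{s<t,\,s\sim t}x_s+\sqrt k\,\delta_t\Big)+\theta_t\sqrt{LF_t}. \tag{10}$$

Optimality in the proximal step and convexity of $h$ give

$$h(w^{(t+1)})-h(w^{(t)})\le-\langle g^{(t)},\Delta^{(t)}_{b_t}\rangle-x_t^2/\gamma_t.$$

Together with (8), this yields $F_{t+1}\le F_t-(1/\gamma_t-L/2)x_t^2+x_te_t$. By (10) and Young's inequality,

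$$F_{t+1}\le\Big(1+\frac{\theta_t^2}2\Big)F_t-\Big(\frac1{\gamma_t}-\frac{3L}2\Big)x_t^2+L\lambda_t\sum_{s<t,\,s\sim t}x_sx_t+\frac{kL}2\lambda_t^2\delta_t^2.$$

*The potential.* Define

$$V_t=F_t+\frac L2\sum_{s<t\le u,\ s\sim u}\lambda_u\frac{\pi_u}{\pi_s}x_s^2.$$

Using $2x_sx_t\le(\pi_t/\pi_s)x_s^2+(\pi_s/\pi_t)x_t^2$ and (3), we obtain

$$V_{t+1}\le\Big(1+\frac{\theta_t^2}2\Big)V_t-\Big(\frac1{\gamma_t}-\frac{3L}2-\frac{\rho L}2\lambda_{t+D}\Big)x_t^2+\frac{kL}2\lambda_t^2\delta_t^2.$$

By (6), the factor multiplying $-x_t^2$ is eventually at least $\kappa/\gamma_t$ for some $\kappa>0$. The last term is summable and $V_t\ge0$. Divide by the convergent products $\prod_{s\le t}(1+\theta_s^2/2)$ and sum. It follows that $V_t$ converges and that

$$\sum_tx_t^2/\gamma_t<\infty,\qquad\text{hence}\qquad\sum_t\lambda_{t+D+P}\,x_t^2<\infty. \tag{11}$$

The second statement holds because $\gamma_t\lambda_{t+D+P}$ is bounded. Thus $V_t-F_t\to0$, and $F_t$ converges. Let $B=\sup_tF_t$.

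*Summability of the residual.* For fixed $w$ and $g$, the quantity $\|w-\operatorname{prox}_{\gamma h}(w-\gamma g)\|/\gamma$ is nonincreasing in $\gamma$ [12, Theorem 10.9]. The proximal map is also nonexpansive. Once $\gamma_t\le1/L$, these facts give

$$\|G_{b_t}(w^{(t)})\|\le u_t:=x_t/\gamma_t+e_t.$$

By (10) and (11), $\sum\gamma_tu_t^2<\infty$. Nonexpansiveness further gives

$$\|G_b(w)-G_b(w')\|\le2L\|w-w'\|+\|\nabla_bf(w)-\nabla_bf(w')\|. \tag{12}$$

For large $t$ and any block $b$, choose $s\in(t-P,t]$ with $b_s=b$. By (12) and Lemma 7,

$$\|G_b(w^{(t)})\|\le u_s+(2+\lambda_t)L\sum_{j=s}^{t-1}x_j+\theta_t\sqrt{LB}.$$

Since $\gamma_t\le\gamma_s$, summing and using (11) proves $\sum_t\gamma_t\|G(w^{(t)})\|^2<\infty$.

*The full limit.* Fix $\epsilon>0$. By (12) and Lemma 7 with $n=k$ and small $\theta$, there is a constant $C_\epsilon$ with

$$\|G(w')-G(w)\|\le\epsilon+C_\epsilon\|w'-w\|\quad\text{whenever }f(w)\le B.$$

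Given $t$, let $t'$ be the first index with $\sum_{j=t}^{t'}\gamma_j\ge1$. Some $s\in[t,t']$ satisfies

$$\|G(w^{(s)})\|^2\le\sum_{j\ge t}\gamma_j\|G(w^{(j)})\|^2.$$

By Cauchy–Schwarz, $\|w^{(s)}-w^{(t)}\|^2\le\sum_{j\ge t}x_j^2/\gamma_j$. Both tails tend to zero, so $\limsup\|G(w^{(t)})\|\le\epsilon$. ∎

## B Proof of Divergence

We first build a function of two variables and a scale $R$. At prescribed points it has the same gradient in $(x,y)$ as $xy\log R$. It is affine in $(x,y)$ near those points, which will make the divergent run stable.

**Lemma 8** *Given $\eta>0$ and finitely many points $(X_i,Y_i)$, there are constants $C,\epsilon>0$ and a function $g(x,y,R)$ on $\mathbb R^2\times[1,\infty)$, with locally Lipschitz gradient, such that:*

*(a) $g(x,y,1)=0$, $|g|\le CR^2$ and $|g_R|\le CR$.*

*(b) $g_x$ is $(1+\eta)$-Lipschitz in $x$, and $g_y$ is $(1+\eta)$-Lipschitz in $y$.*

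*(c) $g_x$ and $g_y$ are $C$-Lipschitz in $R$, and $g_R$ is $C$-Lipschitz in each variable.*

*(d) $g=(Y_ix+X_iy-X_iY_i)\log R$ whenever $|x-X_i|,|y-Y_i|\le\epsilon/R$.*

**Proof.** Let $c_s(x)$ be $x$ clipped to $[-s,s]$. For $0<r\le r'$ put

$$T_{r,r'}(x,y)=\int_r^{r'}c_s(x)c_s(y)\frac{ds}s,\qquad\text{so that}\qquad\partial_xT_{r,r'}=\int_r^{r'}\mathbf 1[s>|x|]\,\frac{c_s(y)}s\,ds.$$

The last integrand is bounded by $1$. Hence $\partial_xT$ is bounded by $r'$ and is $1$-Lipschitz in each of $x,r,r'$. It is $\log(r'/r)$-Lipschitz in $y$. The symmetric statements hold for $\partial_yT$. Moreover $|T|\le r'^2/2$, and $T=xy\log(r'/r)$ on $[-r,r]^2$.

Discard repeated points. Choose smooth cutoffs $\zeta_i:\mathbb R^2\to[0,1]$ with disjoint compact supports, where $\zeta_i=1$ near $(X_i,Y_i)$. Choose $M$ so that all supports lie in $(-M,M)^2$. Define

$$g(x,y,R)=T_{M,MR}(x,y)-\sum_i\zeta_i(x,y)\,T_{\epsilon/R,\epsilon}(x-X_i,y-Y_i).$$

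Outside $(-M,M)^2$ only the first term is present. Inside, that term is bilinear, and the sum has pure second derivatives bounded by $1+O(\epsilon)$. This proves (b) for small $\epsilon$.

For small $\epsilon$, on the square in (d) we have $g=[xy-(x-X_i)(y-Y_i)]\log R$. This proves (d).

Finally,

$$\partial_RT_{M,MR}=\frac{c_{MR}(x)c_{MR}(y)}R,\qquad\partial_RT_{\epsilon/R,\epsilon}=\frac{c_{\epsilon/R}(x)c_{\epsilon/R}(y)}R.$$

Both are $O(R)$ and are uniformly Lipschitz in each variable for $R\ge1$. Together with the bounds on $T$, this proves (a), (c) and the local Lipschitz continuity of the gradient. ∎

**Proof of Theorem 3.** Multiplying the learning rates by a constant and dividing the loss by the same constant preserves the iterates. Since (7) is strict, we may assume that

$$L>1,\qquad\nu:=\limsup_{t\to\infty}\frac1{\gamma_t\log t}<\frac{\rho_{\rm cut}}4.$$

Fix $\eta>0$ with $1+9\eta\le L$ and $\eta\gamma_0\le1$.

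*Step 1: the staircase.* Choose a periodic coloring $\chi$ with $\rho(\mathcal G_\chi)>4\nu$, and let $q$ be a common period of $\mathcal G$ and $\chi$. Perturbing and scaling a nonnegative top eigenvector gives a $q$-periodic sequence $v_t\ge1$ with

$$\sum_{t=0}^{q-1}\ \sum_{s<t,\ s\sim t,\ \chi_s\ne\chi_t}v_sv_t>2\nu\sum_{t=0}^{q-1}v_t^2. \tag{13}$$

Let $k>2D$ be a multiple of $2q$, and put $v=(v_0,\dots,v_{k-1})$. Set $\omega_t=1$ if $t\bmod k<k/2$, and $\omega_t=-1$ otherwise. Define

$$a_t=\omega_t\chi_t,\qquad\bar a_t=\omega_t(1-\chi_t),$$

$$X(w)=\sum_{i=0}^{k-1}a_iw_i,\qquad Y(w)=\sum_{i=0}^{k-1}\bar a_iw_i,\qquad S(w)=\frac{\langle v,w\rangle}{\|v\|^2}.$$

Each coordinate enters exactly one of $X$ and $Y$. Also $X(v)=Y(v)=0$, $S(v)=1$ and $\|\nabla S\|\le1$. Put

$$W=\sum_{t=0}^{k-1}\ \sum_{s<t,\ s\sim t}v_sv_t(a_t\bar a_s+\bar a_ta_s).$$

The bracket equals $\omega_s\omega_t\mathbf 1[\chi_s\ne\chi_t]$. The number of terms with $\omega_s\ne\omega_t$ is bounded independently of $k$. By (13), we can therefore fix $k$ so large that

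$$\kappa:=W/2-\nu\|v\|^2>0. \tag{14}$$

Let $\mathbf e_i$ be the unit vectors, indexed modulo $k$. For $t=nk+i$ with $0\le i<k$, the intended iterate and its view are

$$z_t=nv+\sum_{l=0}^{i-1}v_l\mathbf e_l,\qquad\hat z_t=z_t-\sum_{s<t,\ s\sim t}v_s\mathbf e_s.$$

Then $\hat z_{t+k}=\hat z_t+v$. Since $D<k$, coordinate $i$ of $\hat z_t$ equals $nv_i$. The pair $(X_i,Y_i):=(X(\hat z_t),Y(\hat z_t))$ depends only on $i$.

Step $t$ changes the product $XY$ by $v_i(a_iY(z_t)+\bar a_iX(z_t))$. These changes sum to zero over a pass. Replacing the iterates by their views therefore gives

$$\sum_{i=0}^{k-1}v_i(a_iY_i+\bar a_iX_i)=-W. \tag{15}$$

*Step 2: crosstalk that grows along the staircase.* Take $g,C,\epsilon$ from Lemma 8 for the points $(X_i,Y_i)$. Choose an integer $N\ge1$ such that

$$v_t(1/\gamma_{t+k}-1/\gamma_t)\le\eta/2\quad\text{for }t\ge Nk. \tag{16}$$

Let $\alpha=\min(1,\eta/(6C))$ and define

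$$R(s)=\big(1+\alpha^2(s-N-1)_+^2\big)^{1/4},\qquad\Psi(w)=g\big(X(w),Y(w),R(S(w))\big).$$

The derivative $R'$ is Lipschitz, $0\le R'\le RR'\le\alpha$, and $R|R''|\le\alpha^2$ almost everywhere. Both $\Psi$ and $\nabla\Psi$ vanish where $S\le N+1$. We have

$$\partial_i\Psi=a_ig_x+\bar a_ig_y+g_RR'(S)\,\partial_iS.$$

By Lemma 8(a)–(c), this is Lipschitz in $w_i$ with constant $1+\eta+4C\alpha\le1+2\eta$. A shift along $v$ changes neither $X$ nor $Y$, so the same bounds give

$$|\partial_i\Psi(w+v)-\partial_i\Psi(w)|\le3C\alpha\le\eta/2. \tag{17}$$

Also $|g_RR'|\le C\alpha$. By Lemma 8(d),

$$\partial_i\Psi(\hat z_{nk+i})=\tfrac12(a_iY_i+\bar a_iX_i)\log n+O(1). \tag{18}$$

*Step 3: prescribing the steps.* For $n\ge N$ set

$$\xi_{i,n}=-v_i/\gamma_{nk+i}-\partial_i\Psi(\hat z_{nk+i}). \tag{19}$$

By (16) and (17), $|\xi_{i,n+1}-\xi_{i,n}|\le\eta$. Since $S(\hat z_{Nk+i})\le N+1$, we have $\xi_{i,N}=-v_i/\gamma_{Nk+i}$.

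Define $\varphi_i:\mathbb R\to\mathbb R$ by $\varphi_i(0)=0$ and the following continuous derivative:

- $\varphi_i'(x)=\xi_{i,N}$ for $x\le Nv_i$.
- $\varphi_i'(x)=\xi_{i,n}+\eta(x-nv_i)$ for $|x-nv_i|\le1/4$ and $n>N$.
- $\varphi_i'$ is affine on each remaining interval.

Each remaining interval has length at least $1/2$, and $\varphi_i'$ changes across it by at most $3\eta/2$. Thus $\varphi_i'$ is $3\eta$-Lipschitz.

Let $\Phi(s)=\sum_i\varphi_i(sv_i)$. Combining (14), (15), (18) and (19) gives

$$\Phi'(n)=-\sum_i\frac{v_i^2}{\gamma_{nk+i}}+\frac W2\log n+O(1)\ge(\kappa-o(1))\log n. \tag{20}$$

Since $\Phi'$ is Lipschitz, $\Phi(s)/s\to\infty$ as $s\to\infty$.

*Step 4: the loss.* Define the reference starting point by

$$w_i^{(0)}=v_i\Big(N-\sum_{n=0}^{N-1}\frac{\gamma_{nk+i}}{\gamma_{Nk+i}}\Big).$$

Let $d(w)$ be the distance from $w$ to the ray $\{sv:s\ge0\}$. Choose $d_0$ so that $d\le d_0-1$ at all $z_t,\hat z_t$ with $t\ge0$, and on the box with corners $w^{(0)}$ and $(N+1)v$. Put

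$$Q(w)=2\eta\,(d(w)-d_0)_+^2,\qquad f_0(w)=\Psi(w)+\sum_i\varphi_i(w_i)+Q(w).$$

The function $Q$ is $2\eta$ times the squared distance to a closed convex set, so $\nabla Q$ is $4\eta$-Lipschitz. Hence $\nabla f_0$ is locally Lipschitz, and $\partial_if_0$ is Lipschitz in $w_i$ with constant $1+9\eta\le L$.

To check coercivity, let $sv$ be the point of the ray nearest to $w$, and write $d=d(w)$. By (18), (19) and $\nu<\infty$, we have $|\varphi_i'(sv_i)|=O(\log(s+2))$. Therefore

$$\sum_i\varphi_i(w_i)\ge\Phi(s)-O(\log(s+2))\,d-\tfrac32\eta d^2.$$

Moreover $|\Psi(w)|\le CR^2=O(1+s+d)$ and $Q(w)\ge2\eta d^2-O(d)$. Adding these bounds and using Young's inequality gives

$$f_0(w)\ge\Phi(s)-O(1+s)+\eta d^2/4.$$

So $f_0$ is coercive, and $f=f_0-\min f_0$ satisfies part 1 of the theorem.

*Step 5: the reference run.* In passes $0,\dots,N$, induction shows that all views lie in the box of Step 4, and that the coordinate $i$ about to be updated is at most $Nv_i$. There $\nabla\Psi=\nabla Q=0$, so this coordinate increases by $v_i\gamma_t/\gamma_{Nk+i}$. Hence $w^{(Nk)}=Nv$, and pass $N$ follows the staircase.

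After pass $N$, every missed update is a staircase step, because $D<k$. By induction the view at iteration $t=nk+i$ is $\hat z_t$. By (19), $\partial_if(\hat z_t)=-v_i/\gamma_t$, so the next step is again $v_i\mathbf e_i$. Thus $w^{(t)}=z_t$ for all $t\ge Nk$.

*Step 6: nearby runs.* Let $\mathcal B_t$ be the $\ell_\infty$ ball of radius $\beta t^{-1/2}$ around $\hat z_t$. We have $R(S)=O(\sqrt t)$ on this ball. So for a small fixed $\beta>0$ and all large $t$, Lemma 8(d) gives

$$\Psi=(Y_iX+X_iY-X_iY_i)\log R(S)\quad\text{on }\mathcal B_t,\qquad i=t\bmod k.$$

The first factor is affine, with bounded values and coefficients. The first two derivatives of $\log R(s)$ tend to zero as $s\to\infty$. Hence there is a $t_0\ge(N+2)k$ such that, for $t\ge t_0$, the following hold on $\mathcal B_t$:

- $\partial_i\Psi$ is $(\eta/2)$-Lipschitz with respect to $\|\cdot\|_\infty$.
- $\varphi_i''(w_i)=\eta$.
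- $Q=0$.

Now let $w^{(t)}$ be a run from another starting point, and put

$$E_t=\max_{t-k\le s\le t}\|w^{(s)}-z_s\|_\infty.$$

Each coordinate of its view is copied from one of these iterates, at the same index as in the reference run. So the view is within $E_t$ of $\hat z_t$, and its coordinate $i$ is current. If $t\ge t_0$ and $E_t\le\beta t^{-1/2}$, then

$$|w_i^{(t+1)}-(z_{t+1})_i|\le(1-\eta\gamma_t)E_t+\tfrac12\eta\gamma_tE_t=(1-\eta\gamma_t/2)E_t.$$

As long as this condition holds, $E_t$ is nonincreasing. Since every coordinate is updated once per pass, we also get

$$E_{t+2k}\le(1-\eta\gamma_{t+2k}/2)E_t.$$

By (7), $\gamma_t$ is at least a constant multiple of $1/\log t$. Thus, up to and including the first failure of the condition,

$$E_t\le C_1E_{t_0}\exp(-c_1t/\log t),$$

where $C_1,c_1>0$ do not depend on the starting point. If $E_{t_0}$ is small enough, this bound is below $\beta t^{-1/2}$ for every $t\ge t_0$. Then the condition never fails, and $E_t\to0$.

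The number $E_{t_0}$ is continuous in the starting point and vanishes for the reference run. Hence $w^{(t)}-z_t\to0$ on an open set of starting points. On these runs $\|w^{(t)}\|\to\infty$, so $f(w^{(t)})\to\infty$ by coercivity. Finally, for large $t$ and $n=\lfloor t/k\rfloor$, (20) gives

$$\langle v,\nabla f(w^{(t)})\rangle=g_RR'(S)+\sum_iv_i\varphi_i'(w_i^{(t)})=\Phi'(n)+O(1)\to\infty.$$

Therefore $\|\nabla f(w^{(t)})\|\to\infty$. ∎
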